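# Global current sharing and voltage recovery in meshed DC microgrids with arbitrarily large constant power loads at the converter buses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stability results for distributed control of DC microgrids with constant power loads (CPLs) typically hold near an equilibrium and below a maximum load. This paper removes both restrictions for meshed networks with inductive lines. All loads are assumed to be CPLs, each at a bus whose voltage is set by an unsaturated converter that measures the load current. A neighbor-to-neighbor controller is given whose gains do not depend on the loads and can be chosen for any bound on constant communication delays. For every load and every initial state with positive load voltages, the voltages never collapse and the system converges to an operating point. There, current is shared exactly and the load-current-weighted mean voltage equals its reference. A necessary and sufficient condition identifies the stable operating points, and at least one always exists. The operating point is unique and globally asymptotically stable if $PR<2v_{ref}^2$, where $P$ is the total load and $R$ is the largest effective resistance between two loads. With one common load, this holds for every $P$.

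## 1. Introduction

The converters of a DC microgrid are expected to share the load current in proportion to their ratings and to hold the load voltage at its rated value. Consensus-based control pursues both goals over a sparse communication network. CPLs make this difficult. A falling voltage raises the current of a CPL, and the sharing loop answers a high current by lowering the voltage further.

For linear loads the theory is well developed (Zhao & Dörfler, 2015; Tucci et al., 2018; Trip et al., 2019). It includes global results for nonlinear controllers with approximate sharing (Skaga et al., 2026).

For CPLs, Liu et al. (2017) studied parallel distributed generators (DGs) feeding one load, with cable resistances $r_j$, droop gains $c_j$ and sharing coefficients $k_j$. By an inertia argument, they proved small-signal stability when the sharing gain dominates the recovery gain and

$$P<v_{ref}^2\Big(\sum_jk_j\Big)^2\Big/\sum_jk_j^2(r_j+c_j).$$

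They also found the delay margin. They left open global stabilization and the conservativeness of their conditions.

Later work treats meshed networks, with restrictions on the loads or the initial state. De Persis et al. (2018) prove local convergence to power sharing under a condition on the equilibrium. Nahata et al. (2022) obtain current sharing under bounds on the constant power demand. Kawano et al. (2023) work in a compact set, assumed invariant, on which resistive loads dominate the CPLs. Malan et al. (2023) allow buses without converters, using leaky integrators and loads that become resistive at low voltage. Cucuzzella et al. (2019) admit any CPL with a known upper bound, but regulate voltages only and leave current sharing for future work. With fixed source voltages, even the existence of a steady state limits the load (Jeeninga et al., 2020). I know of no earlier result that gives exact current sharing in a meshed network with ideal CPLs from all initial states.

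This paper keeps the sharing loop of Liu et al. (2017) and changes the recovery loop. Each voltage error is weighted by the measured load current, the recovery terms are averaged among neighbors, and recovery is made faster than sharing. The weighting makes voltage recovery equivalent to fixing the total load current. On the resulting surface the network energy is bounded below, whatever the loads are.

Under the assumptions of Section 2.1 (only CPLs, each at a bus controlled by an unsaturated converter), the contributions are as follows.

- An operating point exists for every load. There are finitely many, and only one if $PR<2v_{ref}^2$ (Theorem 1).
- For resistive lines and ideal communication, a sharp gain threshold separates global convergence from possible collapse (Theorem 2).
- With neighbor communication, constant delays and line dynamics, one choice of gains gives convergence for all loads and all initial states with positive load voltages (Theorem 3). This is the main result.
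- For these gains, the stable operating points are characterized exactly (Theorem 4).

Section 2 presents the controller and its steady states. Section 3 contains the stability analysis, Section 4 gives two examples, and Section 5 concludes.

## 2. Distributed control framework

### 2.1. Basic model and assumptions

The microgrid has $n\ge2$ converter buses, with voltages $u_j$ and output currents $i_j$. The assumptions are:

1) Each converter sets its bus voltage and does not saturate. If it reaches the bus through a feeder of resistance $r$, it applies $u_j+ri_j$. LC filters are treated in Corollary 2.
2) Bus $j$ carries an ideal CPL $P_j\ge0$, whose current the converter measures. There are no other loads, and $P=\sum_jP_j>0$.
3) The lines form a linear network with a proper, exponentially stable admittance. Its DC value $Y$ is the Laplacian of a connected weighted graph.

Let $\mathcal P=\{j:P_j>0\}$ and $\mathcal D=\{u\in\mathbb R^n:u_j>0\text{ for }j\in\mathcal P\}$. The load currents are $q_j(u)=P_j/u_j$, and $G(u)=\mathrm{diag}\{P_j/u_j^2\}$. Entries outside $\mathcal P$ are zero. Writing the admittance as $Y+sN(sI-F)^{-1}B$ with $F$ Hurwitz gives

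$$i=q(u)+Yu+Nf,\qquad \dot f=Ff+B\dot u. \tag{1}$$

Here $f$ is the transient state of the lines. Let $h$ be the $H_\infty$ norm of $N(sI-F)^{-1}B$. Resistive lines have $h=0$. Lines with resistances $r_e$ and inductances $\ell_e$ between the buses have $h\le\|Y\|\max_e\ell_e/r_e$.

The objectives are current sharing and voltage recovery:

$$\frac{i_1}{k_1}=\dots=\frac{i_n}{k_n},\qquad \frac{\sum_jq_ju_j}{\sum_jq_j}=v_{ref}, \tag{2}$$

where $k_j>0$ and $v_{ref}>0$. For one load, these are the objectives of Liu et al. (2017).

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced matrix norm, and $^+$ denotes the pseudoinverse. The vector of ones is $\mathbf 1$, the $j$th unit vector is $\epsilon_j$, and $\Pi$ is the orthogonal projector onto $\mathbf 1^\perp$.

### 2.2. Graph theory

The communication graph is connected and undirected, and need not match the electrical graph. It has weights $a_{jl}=a_{lj}\ge0$ with $a_{jj}=0$, adjacency matrix $A_G$, degrees $d_j=\sum_la_{jl}$, and Laplacian $L=D_G-A_G$, where $D_G=\mathrm{diag}\{d_j\}$. Let $d=\max_jd_j$, and let $\lambda_2$ be the least positive eigenvalue of $L$. Messages from $l$ to $j$ have a constant delay $\tau_{jl}\in[0,\tau]$.

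Put $K=\mathrm{diag}\{1/k_j\}$, $M=KLK$ and $\kappa=k/\sum_jk_j$, and define

$$\overline m=\frac{2d}{\min_jk_j^2},\qquad \underline m=\min_{z\perp\mathbf 1,\ |z|=1}z^TMz,\qquad \chi=\overline m/\underline m .$$

Since $\ker M=\mathrm{span}(\kappa)$ and $\|L\|\le 2d$, we have $0<\underline m\le\|M\|\le\overline m$.

### 2.3. Stabilizing distributed control

Each converter adds a current correction $x_j$ and a voltage correction $y_j$ to the reference:

$$u_j=v_{ref}+x_j+y_j, \tag{3}$$

$$\dot x_j=\frac{b_1}{k_j}\sum_la_{jl}\Big(\frac{i_l(t-\tau_{jl})}{k_l}-\frac{i_j(t)}{k_j}\Big), \tag{4}$$

$$\dot y_j=b_2\,q_j\,\frac{v_{ref}-u_j}{v_{ref}}+b_3\sum_la_{jl}\big(y_l(t-\tau_{jl})-y_j(t)\big)+\omega_j(t). \tag{5}$$

The gains $b_1,b_2,b_3$ are positive. The signal $\omega\in L^2(0,\infty)$ is a tracking error, which is zero for ideal converters.

Equation (4) is the sharing law of Liu et al. (2017). The averaging of integrator states in (5) comes from Simpson-Porco et al. (2013). The new element is the weight $q_j$, which gives

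$$q_j\frac{v_{ref}-u_j}{v_{ref}}=q_j-q_j^0,\qquad q_j^0=\frac{P_j}{v_{ref}}. \tag{6}$$

Initial data consist of any $x(0),y(0),f(0)$ with $u(0)\in\mathcal D$, and any bounded measurable histories of $i$ and $y$ on $[-\tau,0)$. The equations are locally Lipschitz. Hence a unique solution exists, and it continues as long as the state stays bounded with $u$ in a compact subset of $\mathcal D$ (Hale & Verduyn Lunel, 1993).

### 2.4. Steady-state analysis

Let $\sigma=P/v_{ref}$. Since $\sum_jq_ju_j=P$, voltage recovery means that $u$ lies on the surface

$$\mathcal S=\{u\in\mathcal D:\mathbf 1^Tq(u)=\sigma\}.$$

In steady state, (2) is therefore equivalent to

$$Yu+q(u)=\sigma\kappa. \tag{7}$$

A solution of (7) in $\mathcal D$ is called an *operating point*.

At a closed-loop equilibrium with $\omega=0$, we have $f=0$ and $Mi=0$, and summing (5) gives $u\in\mathcal S$. Thus (7) holds. Conversely, an operating point gives an equilibrium on solving $b_3Ly=b_2(q-q^0)$. This equilibrium is unique up to the shift $(x+\lambda\mathbf 1,\,y-\lambda\mathbf 1)$, which has no physical effect.

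Equation (7) reads $\nabla W=0$, where

$$W(u)=\tfrac12u^TYu+\sum_{j\in\mathcal P}P_j\ln u_j-\sigma\kappa^Tu \tag{8}$$

is the co-content of Brayton and Moser (1964). On $\mathcal D$ it is unbounded below. On $\mathcal S$, however, $0\le q_j\le\sigma$, every loaded bus has $u_j\ge P_j/\sigma$, and some loaded bus has $u_j\le v_{ref}$. Hence $\mathcal S$ is closed in $\mathbb R^n$, and there is a constant $c_0$ such that

$$|u|\le c_0(1+|\Pi u|),\qquad W(u)\ge\tfrac12u^TYu-c_0(1+|\Pi u|)\qquad(u\in\mathcal S). \tag{9}$$

In particular, the restriction of $W$ to $\mathcal S$ has compact sublevel sets. Define

$$R=\max_{j,l\in\mathcal P}(\epsilon_j-\epsilon_l)^TY^+(\epsilon_j-\epsilon_l),\qquad \rho=PR/v_{ref}^2 .$$

**Theorem 1.** For every load, the set of operating points is nonempty and finite. At each of them, all bus voltages are positive and at least $(1-\rho/4)v_{ref}$. If $\rho<2$, the operating point is unique.

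**Proof.** *Existence.* By (9), $W$ has a minimizer on $\mathcal S$. There $\nabla W=\mu G\mathbf 1$ for some multiplier $\mu$. On $\mathcal S$ we have $\mathbf 1^T\nabla W=0$ and $\mathbf 1^TG\mathbf 1>0$, so $\mu=0$.

*Finiteness.* Multiplying the rows $j\in\mathcal P$ of (7) by $u_j$ gives an equivalent polynomial system. Suppose it has complex solutions with $|u|\to\infty$, and pass to a subsequence with $u/|u|\to z$. Then $z_j(Yz)_j=0$ for all $j$. Hence $\bar z^TYz=0$, so $z$ is a nonzero multiple of $\mathbf 1$. Thus every $|u_j|\to\infty$, contradicting $\sum_jP_j/u_j=\sigma$.

The complex solution set is therefore bounded. By Chevalley's theorem, each coordinate projection of an algebraic set is finite or cofinite in $\mathbb C$. So the set is finite.

*Voltage bound.* An unloaded bus has $(Yu)_j=\sigma\kappa_j>0$. Hence the least voltage occurs at some $j\in\mathcal P$, and it is positive.

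Put $\pi=q/\sigma$ and $\psi=Y^+(\pi-\epsilon_j)$. Since $Y\psi$ vanishes outside $\mathcal P$, the maximum principle shows that $\psi$ attains its maximum at some $l\in\mathcal P$. Using $\pi^Tu=v_{ref}$ and $Yu=\sigma(\kappa-\pi)$, we obtain

$$v_{ref}-u_j=\sigma\psi^T(\kappa-\pi)\le\sigma(\pi-\epsilon_j)^TY^+(\epsilon_l-\pi)\le\frac{\sigma R}{4}=\frac{\rho\, v_{ref}}4 .$$

The last inequality is $4a^TY^+b\le(a+b)^TY^+(a+b)$.

*Uniqueness.* Let $u\ne u'$ be operating points with load currents $q,q'$, and put $\xi=q-q'$. Then $Y(u-u')=-\xi$. Also $\xi\neq0$, since otherwise $u-u'$ would be constant and vanish on $\mathcal P$.

The vector $2\xi/\|\xi\|_1$ is a convex combination of vectors $\epsilon_j-\epsilon_l$ with $j,l\in\mathcal P$. Moreover, $u_j-u_j'=-u_j\xi_j/q_j'$ on $\mathcal P$. Convexity and the Cauchy–Schwarz inequality give

$$\frac R4\|\xi\|_1^2\ge\xi^TY^+\xi=\sum_{j\in\mathcal P}\frac{u_j\xi_j^2}{q_j'}\ge\frac{\min_ju_j}{\sigma}\|\xi\|_1^2 .$$

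Thus $\rho/4\ge1-\rho/4$, that is, $\rho\ge2$. ∎

**Remark:** Multiplying (7) by $u^T$ gives $\kappa^Tu=v_{ref}(1+u^TYu/P)$. So the rating-weighted mean voltage, which many papers regulate, exceeds $v_{ref}$ exactly by the relative line loss.

## 3. Stability analysis

The analysis uses one definition and two elementary lemmas, which are proved in the Appendix.

**Definition 1.** An operating point is *stable* if $(u,f,\Pi x)$ stays arbitrarily close to its equilibrium value whenever the initial data are close enough to a corresponding equilibrium and $\|\omega\|_{L^2}$ is small enough. It is *asymptotically stable* if such solutions also converge to that value. It is *globally asymptotically stable* if it is stable and all solutions converge to it.

**Lemma 1.** Let $\Lambda$ be the Laplacian of a connected graph, and let $D\ne0$ be a nonnegative diagonal matrix. Then $D+\Lambda\succ0$, and $S=(D+\Lambda)^{-1}D$ satisfies

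$$\|S\|\le\sqrt n,\qquad \|I-S\|\le2\sqrt n,\qquad \|D(I-S)\|\le\|\Lambda\| .$$

These bounds do not depend on $D$. This is why the gains will not depend on the loads.

**Lemma 2.** Let $\|\cdot\|_T$ be the norm of $L^2(0,T)$, and define $(\mathcal Az)_j(t)=\sum_la_{jl}z_l(t-\tau_{jl})$. Then

$$\|\mathcal Az\|_T\le d\|z\|_T+d\sqrt{n\tau}\sup_{[-\tau,0]}|z| .$$

If $z$ is absolutely continuous on $[0,T]$, then also

$$\|(\mathcal A-A_G)z\|_T\le d\tau\|\dot z\|_T+d\sqrt{n\tau}\sup_{[-\tau,0]}|z-z(0)| .$$

### 3.1. Stability conditions with ideal communication

First suppose that the lines are resistive, there is no delay, and $\omega=0$. Suppose also that averaging is instantaneous, so that every converter integrates the mean of the errors (6). The closed loop is then

$$\dot u=-b_1M\big(Yu+q(u)\big)+\frac{b_2}{n}\big(\mathbf 1^Tq(u)-\sigma\big)\mathbf 1. \tag{10}$$

**Theorem 2.** Let $\mu=\max_{j\in\mathcal P}d_j/k_j^2$. If $b_2>n\mu b_1$, every solution of (10) that starts in $\mathcal D$ converges to an operating point. If $b_2<n\mu b_1$, some solutions collapse in finite time.

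**Proof.** On each line $u+\mathbb R\mathbf 1$, the function $W$ is strictly concave where defined. Its maximizer $\hat u$ is the unique point of the line on $\mathcal S$, and it depends smoothly on $u$. Define

$$V(u)=2W(\hat u)-W(u).$$

The sublevel sets of $V$ are compact in $\mathcal D$. Indeed, $V\ge W(\hat u)$ confines $\hat u$ to a compact set by (9). Then $W(u)=2W(\hat u)-V$ is bounded below. On the lines through that compact set, $W$ tends uniformly to $-\infty$ as a load voltage tends to $0$ or $\infty$.

Put $g=\nabla W(u)$, $\xi=q(u)-q(\hat u)$ and $s=\mathbf 1^Tg=\mathbf 1^T\xi$. Then $\nabla V=g-2\xi$ and $\dot u=-b_1Mg+(b_2/n)s\mathbf 1$.

The vector $\xi$ is supported on $\mathcal P$, and its entries have a common sign. Convexity therefore gives $\xi^TM\xi\le s^2\max_{j\in\mathcal P}M_{jj}=\mu s^2$. Hence

$$\dot V=-b_1(g-2\xi)^TMg-\frac{b_2}ns^2\le-b_1(g-\xi)^TM(g-\xi)-\Big(\frac{b_2}n-\mu b_1\Big)s^2 .$$

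If $b_2>n\mu b_1$, then $\dot V<0$ unless $g=0$. LaSalle's principle and the finiteness in Theorem 1 give convergence.

If $b_2<n\mu b_1$, let $j$ attain $\mu$. The vector field $u_j\dot u$ extends smoothly to points where $u_j=0$ and the other voltages are positive. Its $j$th component there is $P_j(b_2/n-\mu b_1)<0$. So nearby solutions reach $u_j=0$ in finite time. ∎

**Remark:** Sharing decreases $W$, while recovery increases it along $\mathbf 1$. Lyapunov functions built from an inner maximum and the gap to it are known for such descent–ascent dynamics (Yang et al., 2020). The gains are ordered in the opposite way to the small-signal condition of Liu et al. (2017).

### 3.2. Large-signal model

Return to the full system (1), (3)–(5). The gain conditions are

$$4d\tau b_3\le1,\qquad 8\chi\sqrt n\,\|Y\|\,b_2\le\lambda_2b_3,\qquad 4\chi\overline m\Big(\frac{4n}{b_2}+3\sqrt n\,h\Big)b_1\le1. \tag{11}$$

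They can always be met by choosing $b_3$, then $b_2$, then $b_1$. Only upper bounds on $\tau$, $\|Y\|$ and $h$ are needed, and no load appears.

Assume (11) from now on. Put $\Lambda=(b_3/b_2)L$ and $\theta=1/(4\chi)\le1/4$. The second condition becomes

$$2\sqrt n\,\|Y\|\,\|\Lambda^+\|\le\theta. \tag{12}$$

For fixed $x$, and without delays or tracking error, (5) is gradient ascent on

$$\Phi(x,u)=\sum_{j\in\mathcal P}P_j\Big(\ln u_j-\frac{u_j}{v_{ref}}\Big)-\frac12(u-x)^T\Lambda(u-x).$$

Its gradient in $u$ is

$$w=q(u)-q^0-\Lambda(u-x).$$

The Hessian in $u$ is $-(G+\Lambda)\prec0$. Each term of the sum is bounded above and tends to $-\infty$ as $u_j\to0$ or $u_j\to\infty$. The quadratic term controls $\Pi(u-x)$. This gives the following property.

**(C)** If $\Pi x$ is bounded and $\Phi(x,u)$ is bounded below, then $u$ lies in a compact subset of $\mathcal D$.

Hence $\Phi(x,\cdot)$ has a unique maximizer $u^*(x)$. It is smooth and depends only on $\Pi x$. With $q^*=q(u^*)$, it is characterized by

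$$q^*-q^0=\Lambda(u^*-x). \tag{13}$$

Thus $u^*$ is a diffeomorphism from $\mathbf 1^\perp$ onto $\mathcal S$, with inverse $u\mapsto\Pi u-\Lambda^+(q(u)-q^0)$. Define

$$i^*=Yu^*+q^*,\qquad e=i^*-\sigma\kappa=\nabla W(u^*)\in\mathbf 1^\perp,$$

$$\Delta(x,u)=\Phi(x,u^*)-\Phi(x,u)\ge0,\qquad U(x)=W(u^*)-\tfrac12e^T\Lambda^+e .$$

The correction in $U$ is of the kind used in the Douglas–Rachford envelope (Patrinos et al., 2014).

**Lemma 3.** For all $x$ and all $u\in\mathcal D$,

$$|q-q^*|\le\sqrt n\,|w|,\quad |Y(u-u^*)|\le|w|,\quad \Big\|\frac{\partial u^*}{\partial x}\Big\|\le2\sqrt n,\quad \Big\|\frac{\partial i^*}{\partial x}\Big\|\le2\|\Lambda\| .$$

**Proof.** Take $D=\mathrm{diag}\{P_j/(u_ju_j^*)\}$, with zero entries outside $\mathcal P$, in Lemma 1. Then $q-q^*=-D(u-u^*)$, and (13) gives $w=-(D+\Lambda)(u-u^*)$. Therefore

$$q-q^*=S^Tw,\qquad \Lambda(u-u^*)=(S^T-I)w.$$

Since $Y=Y\Lambda^+\Lambda$, the first two bounds follow from Lemma 1 and (12).

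Now take $D=G(u^*)$. Differentiating (13) gives $\partial u^*/\partial x=I-S$ and $\partial q^*/\partial x=-D(I-S)$. The last two bounds follow, because $2\sqrt n\|Y\|\le1/\|\Lambda^+\|\le\|\Lambda\|$. ∎

**Lemma 4.** We have $|\nabla U-e|\le\theta|e|$, and $U(x)\to\infty$ as $|\Pi x|\to\infty$.

**Proof.** By (13), $\Pi\,du^*=\Pi\,dx+\Lambda^+dq^*$. Since $e\perp\mathbf 1$,

$$dU=e^Tdu^*-e^T\Lambda^+(Y\,du^*+dq^*)=e^Tdx-e^T\Lambda^+Y\,du^* .$$

The first claim follows from Lemma 3 and (12).

Next, $|q^*-\sigma\kappa|\le2\sigma$ and $\|Y\|\|\Lambda^+\|\le1/4$. So

$$\tfrac12e^T\Lambda^+e\le\|\Lambda^+\|\big(|Yu^*|^2+4\sigma^2\big)\le\tfrac14u^{*T}Yu^*+4\sigma^2\|\Lambda^+\| .$$

By (9), $U\to\infty$ as $|\Pi u^*|\to\infty$. Finally, $\Pi u^*-\Pi x=\Lambda^+(q^*-q^0)$ is bounded. ∎

### 3.3. Stability conditions with communication delay

**Theorem 3.** Let the assumptions of Section 2.1 and the gain conditions (11) hold. For every load, all constant delays in $[0,\tau]$, every $\omega\in L^2$ and all initial data with $u(0)\in\mathcal D$, the solution of (1), (3)–(5) has the following properties.

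1) It exists for all $t\ge0$ and is bounded, and the load voltages stay bounded away from zero.
2) The state converges, $u(t)$ tends to an operating point, and $i(t)\to\sigma\kappa$. Thus both objectives (2) are met.

**Proof.** Fix $T$ in the interval of existence. Measure the initial mismatch by

$$\delta=\Delta(0)^{1/2}+|f(0)|+\|\omega\|_{L^2}+\sup_{[-\tau,0]}|y-y(0)|+\sup_{[-\tau,0]}|i-i^*(x(0))| .$$

Below, $c$ denotes constants that are independent of $T$, $\omega$ and the initial data. The proof has four steps.

*Step 1: the recovery loop.* By (6), equation (5) is

$$\dot y=b_2w+r,\qquad r=b_3(\mathcal A-A_G)y+\omega .$$

Lemma 2 and (11) give $\|r\|_T\le\frac14\|\dot y\|_T+c\delta$. Hence $\|r\|_T\le\frac13b_2\|w\|_T+c\delta$.

By (13), $\frac d{dt}\Phi(x,u^*)=(q^*-q^0)^T\dot x$. Since $\dot u=\dot x+\dot y$, also $\frac d{dt}\Phi(x,u)=(q-q^0)^T\dot x+w^T\dot y$. Therefore

$$\dot\Delta=-b_2|w|^2-w^Tr-(q-q^*)^T\dot x .$$

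Integrating and using Lemma 3, we obtain

$$\Delta(T)+\tfrac23b_2\|w\|_T^2\le\delta^2+\|w\|_T\big(\sqrt n\|\dot x\|_T+c\delta\big). \tag{14}$$

Since $\Delta(T)\ge0$ and $\|\dot y\|_T\le\frac43b_2\|w\|_T+c\delta$, it follows that

$$\|w\|_T\le\frac{3\sqrt n}{2b_2}\|\dot x\|_T+c\delta,\qquad \|\dot u\|_T\le3\sqrt n\|\dot x\|_T+c\delta. \tag{15}$$

*Step 2: the sharing loop.* Extend $i^*$ to $[-\tau,0]$ by its value at $t=0$, and put $\tilde i=i-i^*$. For $t\ge0$,

$$\tilde i=Y(u-u^*)+(q-q^*)+Nf .$$

By the definition of $h$, $\|Nf\|_T\le h\|\dot u\|_T+c\delta$. Lemma 3 and (15) then give

$$\|\tilde i\|_T\le2\sqrt n\|w\|_T+h\|\dot u\|_T+c\delta\le\Big(\frac{3n}{b_2}+3\sqrt n\,h\Big)\|\dot x\|_T+c\delta .$$

Lemma 3, the bound $\|\Lambda\|\le2db_3/b_2$ and (11) give $\tau|di^*/dt|\le|\dot x|/b_2$.

Since $Mi^*=Me$, equation (4) is

$$\dot x=-b_1Me+p,\qquad p=b_1K(\mathcal A-A_G)Ki^*-b_1K(D_G-\mathcal A)K\tilde i .$$

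By Lemma 2 and the third condition in (11),

$$\|p\|_T\le b_1\overline m\Big(\frac1{2b_2}+\frac{3n}{b_2}+3\sqrt n\,h\Big)\|\dot x\|_T+c\delta\le\theta\|\dot x\|_T+c\delta. \tag{16}$$

As $\theta\le1/4$, this implies

$$\|\dot x\|_T\le\tfrac43b_1\overline m\|e\|_T+c\delta. \tag{17}$$

*Step 3: the energy estimate.* Lemma 4 and $e\perp\mathbf 1$ give

$$\dot U\le-b_1\underline m|e|^2+|e|\big(|p|+\theta|\dot x|\big).$$

By (16) and (17), the integral of the last term is at most

$$\tfrac83\theta b_1\overline m\|e\|_T^2+c\delta\|e\|_T=\tfrac23b_1\underline m\|e\|_T^2+c\delta\|e\|_T .$$

Young's inequality now yields

$$U(x(T))+\tfrac16b_1\underline m\|e\|_T^2\le U(x(0))+c\delta^2. \tag{18}$$

From (14), (15), (17) and the stability of $F$, we also have

$$\|\dot x\|_T+\|\dot u\|_T+\|w\|_T+\Delta(T)^{1/2}+|f(T)|\le c\big(\|e\|_T+\delta\big). \tag{19}$$

*Step 4: boundedness and convergence.* By Lemma 4 and (18), $\Pi x(T)$ and $\|e\|_T$ are bounded uniformly in $T$. By (19), so are $\Delta$ and $f$. Property (C) then confines $u$ to a compact subset of $\mathcal D$, so $i$ is bounded.

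Because $a_{jl}=a_{lj}$, equation (4) conserves

$$k^Tx(t)+b_1\sum_{j,l}\frac{a_{jl}}{k_l}\int_{t-\tau_{jl}}^ti_l(s)\,ds. \tag{20}$$

Thus $k^Tx$ is bounded, and hence so are $x$ and $y$. The solution exists for all time, which proves 1).

By (18) and (19), the signals $e,w,\dot x,\dot u$ belong to $L^2(0,\infty)$. Both $e$ and $w$ are smooth functions of $(x,u)$ on a compact set, so their time derivatives also belong to $L^2$. Hence $e\to0$ and $w\to0$. Since $F$ is Hurwitz and $\dot u\in L^2$, also $f\to0$.

Every limit point of $(\Pi x,u)$ therefore has $u=u^*(x)$ and $\nabla W(u)=0$. By Theorem 1, there are finitely many such pairs. The limit set is connected, so it is a single pair. Then $i\to\sigma\kappa$, and (20) shows that $x$ and $y$ converge. ∎

**Remark:** The initial data are arbitrary. So after a load step of any size at the loaded buses, the controller needs neither a reset nor new gains.

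**Theorem 4.** Under the hypotheses of Theorem 3, an operating point $\bar u$ is asymptotically stable if it is a local minimizer of $W$ on $\mathcal S$. Otherwise it is unstable. In particular, if $Y-G(\bar u)$ is nonsingular, then $\bar u$ is stable if and only if $Y-G(\bar u)$ has exactly one negative eigenvalue.

**Proof.** Let $\bar x\in\mathbf 1^\perp$ satisfy $u^*(\bar x)=\bar u$. By Lemma 4 and Theorem 1, $\bar x$ is an isolated critical point of $U$ on $\mathbf 1^\perp$. Also $U(\bar x)=W(\bar u)$.

We first show that $\bar x$ locally minimizes $U$ if and only if $\bar u$ locally minimizes $W$ on $\mathcal S$. One direction follows from $U(x)\le W(u^*(x))$. For the other, let $x$ be near $\bar x$. Since $\mathbf 1^TG\mathbf 1>0$, the implicit function theorem gives a small $\lambda$ such that

$$u'=u^*-Y^+e+\lambda\mathbf 1\in\mathcal S .$$

This point tends to $\bar u$ as $x\to\bar x$. By (12), $e^TY^+e\ge|e|^2/\|Y\|\ge e^T\Lambda^+e$. Concavity of the logarithm then gives

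$$W(\bar u)\le W(u')\le W(u^*)-\tfrac12e^TY^+e\le U(x).$$

Suppose $\bar x$ is a local minimizer. Being an isolated critical point, it is strict. Take an arbitrarily small closed ball around $\bar x$ in $\mathbf 1^\perp$ in which $\bar x$ is the only minimizer and the only critical point.

As the initial data approach an equilibrium and $\|\omega\|_{L^2}\to0$, we have $\delta\to0$ and $U(x(0))\to U(\bar x)$. By (18), $\Pi x$ then cannot reach the boundary of the ball, and $\sup_T\|e\|_T\to0$. By (19), $f$ and $\Delta$ are uniformly small. By (C) and the uniqueness of the maximizer, so is $u-u^*(x)$. Thus $\bar u$ is stable, and the limit given by Theorem 3 must be $\bar u$.

Suppose $\bar x$ is not a local minimizer. Choose $x(0)$ arbitrarily near $\bar x$ with $U(x(0))<U(\bar x)$. Take $u(0)=u^*(x(0))$, $f(0)=0$ and $\omega=0$, with histories equal to their values at $t=0$. Then $\delta=0$, and (18) gives $U(x(t))\le U(x(0))$ for all $t$. The solution therefore converges to one of the finitely many other operating points, so $\bar u$ is unstable.

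Finally, $\nabla W(\bar u)=0$, so the Hessian of $W$ on $\mathcal S$ is the restriction of $Y-G$ to the tangent space $\{z:\mathbf 1^TGz=0\}$. This space is the $(Y-G)$-orthogonal complement of $\mathbf 1$, and $\mathbf 1^T(Y-G)\mathbf 1<0$. The restriction thus has the same nullity as $Y-G$ and one negative eigenvalue fewer. ∎

**Corollary 1.** Under the hypotheses of Theorem 3, every load admits an asymptotically stable operating point. If $PR<2v_{ref}^2$, it is globally asymptotically stable. With one loaded bus, this holds for every $P$.

**Proof.** Apply Theorem 4 to a minimizer of $W$ on $\mathcal S$, and then use Theorems 1 and 3. With one loaded bus, $R=0$. ∎

The ideal converters can be replaced by averaged buck converters with bridge voltages $E_j$ and known filters:

$$C_j\dot u_j=i_j^f-i_j,\qquad \ell_j\frac{di_j^f}{dt}=E_j-u_j-r_ji_j^f. \tag{21}$$

Keep (4), and define $y=u-v_{ref}\mathbf 1-x$ from the measured voltage. Let $\nu_j$ be the sum of the right sides of (4) and (5), without $\omega_j$. For any $\gamma>0$, set

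$$i_j^d=i_j+C_j\nu_j,\qquad E_j=u_j+r_ji_j^f+\ell_j\Big(\frac{di_j^d}{dt}-\gamma(i_j^f-i_j^d)\Big). \tag{22}$$

This is a standard backstepping law. It uses first derivatives of the local and received signals, none of which depends directly on the bridge voltages.

**Corollary 2.** Suppose these derivatives are available and the histories are Lipschitz on $[-\tau,0]$. Then Theorems 3 and 4 and Corollary 1 hold for the converters (21), (22), with the filter currents as additional states. Convergence holds for all initial filter currents, and $i^f\to\sigma\kappa$.

**Proof.** Put $\omega_j=(i_j^f-i_j^d)/C_j$. Then $\dot\omega=-\gamma\omega$ and $\dot u=\nu+\omega$. So the closed loop is (1), (3)–(5) with $\omega=e^{-\gamma t}\omega(0)\in L^2$. By Theorem 3, $\nu\to0$, and hence $i^f-i\to0$. ∎

## 4. Examples

Both examples are worked out analytically.

### A. Six generators and one common load

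The test system of Liu et al. (2017) has cable resistances $(2,2,1,0.5,0.5,2)\,\Omega$, coefficients $k=(1,1,1,2,2,2)$, reference $v_{ref}=200$ V and a communication ring. Their condition certifies their controller locally, for loads below 21.3 kW.

Let DG4 set the load voltage through its cable, as in assumption 1), and let the other DGs set their terminal voltages. Give the ring unit weights. With ideal communication, Theorem 2 gives global convergence for every load when $b_2>3b_1$.

For neighbor communication, we have $d=2$, $\lambda_2=1$, $\overline m=4$, $h=0$ and $\|Y\|\le9$. For a unit vector $z\perp\mathbf 1$, the vector $Kz$ is orthogonal to $k$. Hence

$$z^TMz\ge|\Pi Kz|^2\ge\frac{(\mathbf 1^Tk)^2}{n|k|^2}|Kz|^2\ge0.225,$$

and $\chi<18$. Thus (11) holds if $8\tau b_3\le1$, $b_3\ge3200\,b_2$ and $b_2\ge7000\,b_1$. For these gains the operating point is globally asymptotically stable at every load.

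These ratios make sharing very slow. The comparison with Theorem 2 suggests that the constants in (11) are far from optimal.

### B. Two loads

Take two buses joined by a resistance $R$, with $P_1=P_2$ and $k_1=k_2$. Writing $q_{1,2}=\frac\sigma2(1\pm z)$ reduces (7) to

$$z\,(z^2-1+4/\rho)=0 .$$

At $z=0$, the eigenvalues of $Y-G$ are $-\rho/(2R)$ and $(4-\rho)/(2R)$. For $\rho<4$, this is the only operating point, and under (11) it is globally asymptotically stable.

For $\rho>4$ it is unstable. The other two operating points are mirror images, so both minimize $W$ on $\mathcal S$, and both are asymptotically stable. Thus some bound on $\rho$ is needed for uniqueness, although none is needed for convergence.

## 5. Conclusions

When every load is a CPL at a bus controlled by an unsaturated converter, distributed current sharing with the voltage objective (2) has no maximum load. One set of gains prevents collapse and achieves both objectives for all loads and all initial states with positive load voltages, in meshed networks with line dynamics and constant delays. The stable operating points are exactly the local minimizers of the co-content at fixed total load current.

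The results impose no voltage or current limits, and heavy loads can force large voltage differences. Sharper gain conditions for neighbor communication, mixed load types and loads at uncontrolled buses remain open.

## Appendix. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The kernel of $\Lambda$ is spanned by $\mathbf 1$, and $\mathbf 1^TD\mathbf 1>0$. So $D+\Lambda\succ0$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse (Horn & Johnson, 1991). Hence $S$ is entrywise nonnegative.

Also $(D+\Lambda)\mathbf 1=D\mathbf 1$, so $S\mathbf 1=\mathbf 1$. Each row of $S$ therefore has Euclidean norm at most one. This gives $\|S\|\le\sqrt n$ and $\|I-S\|\le2\sqrt n$.

Finally, $D(I-S)$ is symmetric, and

$$z^TD(I-S)z=\min_p\big[(z-p)^TD(z-p)+p^T\Lambda p\big].$$

The minimum is nonnegative, and the choice $p=z$ bounds it by $z^T\Lambda z$. ∎

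**Proof of Lemma 2.** Suppose scalar signals satisfy $\|z_{jl}\|_T\le\beta_l$ for all $j$. The Cauchy–Schwarz inequality and the symmetry of the weights give

$$\sum_j\Big\|\sum_la_{jl}z_{jl}\Big\|_T^2\le d\sum_{j,l}a_{jl}\beta_l^2\le d^2|\beta|^2 .$$

For the first claim, take $z_{jl}(t)=z_l(t-\tau_{jl})$ and $\beta_l=\|z_l\|_T+\sqrt\tau\sup_{[-\tau,0]}|z|$.

For the second, take $z_{jl}(t)=z_l(t)-z_l(t-\tau_{jl})$, and extend $\dot z$ by zero to negative times. Then $z_{jl}(t)$ equals $\int_0^{\tau_{jl}}\dot z_l(t-s)\,ds$ plus a remainder. The remainder is supported on $[0,\tau]$ and bounded by $\sup_{[-\tau,0]}|z-z(0)|$. By Minkowski's inequality, one may take $\beta_l=\tau\|\dot z_l\|_T+\sqrt\tau\sup_{[-\tau,0]}|z-z(0)|$. ∎
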